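\documentclass[twoside]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\XX{\mathbb X}
\def\YY{\mathbb Y}
\def\PP{\mathbb P}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\w{\mathbf{w}}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cX{\mathcal X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Tractable approximation by general shallow networks]{Necessary and sufficient conditions for tractable approximation by general shallow networks}
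\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the functions $x\mapsto\int G(x,y)\,d\tau(y)$ can be approximated by networks $\sum_{k=1}^Na_kG(x,y_k)$, $\sum|a_k|\le|\tau|_{TV}$, at a rate $N^{-s}$ with a constant polynomial in the dimension. First, for every dictionary in every normed space, the error of approximation with $14n$ terms is at most $8$ times the $n$-th entropy number of the absolutely convex hull. Second, for kernels of finite dimension, the supremum of the tractable exponents $s$ in the uniform norm equals the decay exponent of the normalized minors of $G$. Third, we classify the H\"older continuous activation functions $\sigma$ for the kernels $\sigma(\x\cdot\y)$ on spheres. Even with unrestricted coefficients, the classical exponent $1/2$ can be exceeded if and only if $\sigma$ has a bounded holomorphic extension to a lens with vertices $\pm1$. The exponent reaches $1$ if and only if such lenses exhaust the unit disc, and it exceeds $1$ only for polynomials. For the logistic function $1/(1+e^{-Rt})$, this gives a transition exactly at $R=\pi$.
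\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

For functions of $q$ variables with $r$ bounded derivatives, a method whose parameters depend continuously on the target needs of the order of $\epsilon^{-q/r}$ parameters to reach accuracy $\epsilon$ \cite{DHM}. Much of the theoretical appeal of shallow networks comes from classes of functions on which they escape this curse of dimensionality. The main such classes consist of networks with a continuum of neurons.

\begin{definition}\label{def:variation}
Let $\XX,\YY$ be compact metric spaces. A \textbf{kernel} is a continuous function $G:\XX\times\YY\to\RR$. Its \textbf{variation space} consists of the functions $f_\tau=\int_\YY G(\circ,y)\,d\tau(y)$, where $\tau$ is a signed measure of finite total variation $|\tau|_{TV}$. We write $\mathcal V_N(G)$ for the set of \textbf{$G$-networks} $\sum_{k=1}^Na_kG(\circ,y_k)$, $a_k\in\RR$, $y_k\in\YY$.
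\end{definition}

In the terminology of Mhaskar and Mao \cite{MM}, an estimate
\begin{equation}\label{eq:genest}
\inf_{P\in\mathcal V_N(G)}\|f_\tau-P\|_\infty\le CN^{-s}|\tau|_{TV}
\end{equation}
is \emph{tractable} if $s$ stays above a positive number as the dimension grows, while $C$ grows at most polynomially. They gave sufficient conditions for such an estimate, with $\sum|a_k|\le|\tau|_{TV}$, in terms of the smoothness of $G$. In their examples the exponent is $1/2+O(1/q)$, so that in high dimensions it falls back to the exponent $1/2$ of random sampling. Two questions remain. Which property of a kernel decides the exponent? For which activation functions can $1/2$ be exceeded by an amount independent of the dimension?

The purpose of this paper is to answer both questions. There are three main results.
\begin{enumerate}
\item \emph{Networks always attain the entropy rate} (Theorem~\ref{thm:entropy}). If the unit ball of the variation space can be encoded to accuracy $\epsilon$ with $n$ bits, by any method, then each of its elements is within $8\epsilon$ of a network with $14n$ neurons. There is no assumption on the kernel, the norm, the measure, or the decay of the entropy.
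\item \emph{A necessary and sufficient condition} (Theorems~\ref{thm:spectral} and \ref{thm:criterion}). For kernels of polynomially bounded dimension, the best tractable exponent with bounded coefficients is the decay exponent of $n^{-1}\sup|\det(G(x_i,y_j))_{i,j\le n}|^{1/n}$.
\item \emph{A classification of activation functions} (Theorem~\ref{thm:activation}). For $\sigma(\x\cdot\y)$ on spheres, what matters is analytic continuation. Differentiability, even of infinite order, does not improve on $1/2$.
\end{enumerate}
Theorem~\ref{thm:activation} decides exactly when the exponent is $1/2$, when it is $1$, and when it is larger. When it lies strictly between $1/2$ and $1$, we determine its excess over $1/2$ only up to an absolute factor. As in \cite{MM}, the networks are obtained from the measure $\tau$, and not from values of $f_\tau$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the notation. The main theorems are stated in Section~\ref{sec:main} and applied to particular networks in Section~\ref{sec:examples}. Section~\ref{sec:prelim} contains the lemmas, and Sections~\ref{sec:pfmain} and \ref{sec:pfexamples} complete the proofs.

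\section{Related Works}\label{sec:related}

The rate $N^{-1/2}$ in Hilbert spaces goes back to Maurey \cite{Pisier} and Barron \cite{Barron}. Other Banach spaces are treated in \cite{DGDS}, and tractable uniform bounds with exponent $1/2$ appear in \cite{M04}. Improvements of order $1/q$ in the exponent were obtained in \cite{Makovoz,SX24} and, for general kernels, in \cite{M20,MM}. For ReLU$^k$ networks in a fixed dimension, Matou\v sek \cite{Mat96} and Siegel \cite{Siegel} obtained the sharp uniform exponent without a logarithmic factor. Reis and Rothvoss \cite{RR26} recently showed that $O(q/\epsilon^2)$ segments suffice to approximate a zonotope in $\RR^q$. These results give sufficient conditions, or concern particular kernels.

Inequalities of Carl's type \cite{Carl,Temlyakov,SX24} bound entropy numbers by approximation errors; see \cite{MaoXu} for a recent discussion in terms of bits. In the opposite direction, Siegel and Xu \cite{SX22} and Li and Siegel \cite{LS} showed that the orthogonal greedy algorithm attains the entropy rate in Hilbert spaces. The extension in \cite{Li} requires a uniformly smooth space, and in general loses a factor that grows with $n$. Theorem~\ref{thm:entropy} holds in every norm with absolute constants, and to our knowledge it is new. Its proof combines Beck's pigeonhole argument \cite{Beck} with the device of fixing a maximal set of over-represented coordinates, which we borrow from \cite{GLMWZ,ALWZ}.

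The ingredients of Theorem~\ref{thm:spectral} come from discrepancy theory. The determinant bound is due to Lov\'asz, Spencer and Vesztergombi \cite{LSV}, and its near sharpness to Matou\v sek \cite{Mat13}; see \cite{DNTT} for general norms. Sparsification by repeated partial coloring is used in \cite{Mat96,Siegel,RR22}. We apply these ideas one scale at a time, which turns them into an equivalence for rates of approximation.

Some cases of Theorem~\ref{thm:activation} are known. Rates $N^{-1}$, up to a logarithm, were proved by Phillips and Tai \cite{PT} for positive definite kernels, and by Karnin and Liberty \cite{KL} for power series with suitably bounded coefficients. The optimality of $1/2$ for $|t|^p$, when $p$ is not an even integer, is implicit in \cite{LWW}. We have not seen the necessity of analyticity, or the intermediate exponents, in the literature. Our lower bounds use spherical harmonics as in \cite{BLM}, and Warren's count of sign patterns as in \cite{Maiorov}. The lenses and the substitution $t=\tanh\xi$ are familiar from sinc approximation \cite{Stenger}.

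\section{Set up}\label{sec:setup}

We denote by $c_s$ a positive constant that depends only on $s$ and may change from line to line. It can be chosen bounded on compact subsets of $(0,\infty)$.

\subsection{Degree of approximation and entropy}

Let $\cD$ be a nonempty bounded subset of a real normed space $\cX$, and let $\cB$ be the closure of its absolutely convex hull.

\begin{definition}\label{def:EN}
The \textbf{degree of approximation} with $N$ terms is
$$
E_N=\sup_{f\in\cB}\ \inf\Big\{\Big\|f-\sum_{k=1}^Na_kg_k\Big\|:\ g_k\in\cD,\ \sum_{k=1}^N|a_k|\le1\Big\}.
$$
The same quantity with unrestricted real coefficients is denoted by $\widetilde E_N$. The \textbf{entropy number} $\varepsilon_n$ is the infimum of all $\delta$ such that $2^n$ balls of radius $\delta$ cover $\cB$.
\end{definition}

For a kernel $G$ we take $\cD=\{G(\circ,y):y\in\YY\}$. When $\cX=C(\XX)$, we have $\cB=\{f_\tau:|\tau|_{TV}\le1\}$, and we write $E_N(G)$, $\widetilde E_N(G)$ and $\varepsilon_n(G)$. When $\cX=L^1(\mu)$ for a probability measure $\mu$ on $\XX$, we write $E_N(G,\mu)$ and $\varepsilon_n(G,\mu)$.

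\subsection{Kernels}

We normalize kernels so that $|G|\le1$. In the examples this may require dividing by a constant independent of the dimension, which we do without comment.

\begin{definition}\label{def:dimension}
Let $d\ge1$. A kernel has \textbf{dimension at most $d$} if, for $0<\delta\le1$, each of the families $\{G(x,\circ):x\in\XX\}$ and $\{G(\circ,y):y\in\YY\}$ contains a $\delta$-net in the uniform norm with at most $(2/\delta)^d$ elements.
\end{definition}

\begin{example}\label{ex:holder}
Suppose that $\XX$ and $\YY$ have $\delta$-nets of size at most $\mathfrak C\delta^{-q}$ for $0<\delta\le1$, as in \cite{MM}. If $G$ is H\"older continuous in each variable, with exponent $\alpha\le1$ and constant $L\ge1$, then $G$ has dimension at most $\log_2\mathfrak C+(q/\alpha)\log_2(2L)$.
\end{example}

\begin{definition}\label{def:minors}
The \textbf{normalized minors} of $G$ are
$$
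\Delta_n(G)=\frac1n\sup_{x_i\in\XX,\ y_j\in\YY}\big|\det\big(G(x_i,y_j)\big)_{i,j=1}^n\big|^{1/n}.
$$
We denote by $\lambda_n(G)$ the supremum of the $n$-th largest singular value of the matrix
\begin{equation}\label{eq:matrix}
\big(\sqrt{\mu_i}\,G(x_i,y_j)\sqrt{\nu_j}\big)_{i,j}
\end{equation}
over all finite sets of points $x_i,y_j$ and all probability vectors $(\mu_i),(\nu_j)$. Singular values beyond the rank are zero.
\end{definition}

The matrix \eqref{eq:matrix} has Frobenius norm at most $1$. Hence $\lambda_n(G)\le n^{-1/2}$ for every kernel.

\begin{definition}\label{def:exponent}
The \textbf{tractability exponent} of a bounded array $(u_{N,q})_{N,q\ge1}$ of nonnegative numbers is the supremum of all $s\ge0$ for which there are $C,\kappa\ge0$ with
$$
u_{N,q}\le Cq^\kappa N^{-s},\qquad N,q\ge1.
$$
\end{definition}

\subsection{Activation functions}

Let $\SS^q$ be the unit sphere of $\RR^{q+1}$. An \textbf{activation function} is a H\"older continuous function $\sigma:[-1,1]\to\RR$. It defines the kernels
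$$
G_{\sigma,q}(\x,\y)=\sigma(\x\cdot\y),\qquad \x,\y\in\SS^q,
$$
which have dimension $O(q)$ by Example~\ref{ex:holder}. Let $s(\sigma)\le\widetilde s(\sigma)$ be the tractability exponents of $E_N(G_{\sigma,q})$ and $\widetilde E_N(G_{\sigma,q})$, respectively. For $0<\theta\le1$, put
$$
L_\theta=\{\tanh\xi:\ |\im\xi|<\pi\theta/4\}=\Big\{z:\ \Big|\arg\frac{1+z}{1-z}\Big|<\frac{\pi\theta}2\Big\}.
$$
This is the lens between the two circular arcs that meet the real axis at $\pm1$ at the angle $\pi\theta/2$. In particular, $L_1$ is the unit disc.

\begin{definition}\label{def:aperture}
The \textbf{aperture} $\theta(\sigma)$ is the supremum of all $\theta\in(0,1]$ such that $\sigma$ extends from $(-1,1)$ to a bounded holomorphic function on $L_\theta$. If there is no such $\theta$, we put $\theta(\sigma)=0$.
\end{definition}

\section{Main Results}\label{sec:main}

Our first theorem applies to every dictionary and every norm.

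\begin{theorem}\label{thm:entropy}
For every nonempty bounded subset $\cD$ of a real normed space, and every integer $n\ge1$,
\begin{equation}\label{eq:entropy}
E_{14n}\le8\,\varepsilon_n .
\end{equation}
Conversely, suppose that $\cD$ lies in the unit ball, $0<\delta\le1$, and $\cD$ contains a $\delta$-net with at most $(2/\delta)^d$ elements. Then
\begin{equation}\label{eq:count}
\varepsilon_n\le E_N+2\delta\qquad\text{whenever}\quad n\ge(d+1)N\log_2(3/\delta).
\end{equation}
\end{theorem}

The estimate \eqref{eq:count} is the usual counting bound, and the content of the theorem is \eqref{eq:entropy}. Together they show that the number of neurons and the number of bits needed for accuracy $\delta$ agree up to a factor $O(d\log(3/\delta))$ and a constant factor in $\delta$. In the proof of \eqref{eq:entropy}, a given finite network is pruned and reweighted, and no new neuron is introduced.

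Entropy in the uniform norm can be hard to estimate. The next theorem replaces it by linear algebra.

\begin{theorem}\label{thm:spectral}
Let $G$ be a kernel of dimension at most $d$, and let $s>0$, $A\ge1$.
\begin{itemize}
\item[(a)] For every $n\ge1$,
$$
\lambda_n(G)\le e\,\Delta_n(G)\le2e\sup_\mu\varepsilon_n(G,\mu)\le2e\,\varepsilon_n(G).
$$
\item[(b)] If $\lambda_n(G)\le An^{-s}$ for all $n$, then
$$
E_N(G)\le c_sA\sqrt{d\log(N+1)}\;N^{-s},\qquad N\ge1.
$$
\item[(c)] If $E_N(G)\le AN^{-s}$ for all $N$, then
$$
\varepsilon_n(G)\le c_sA\big(d\log(n+1)\big)^sn^{-s},\qquad n\ge1.
$$
The same implication holds for $E_N(G,\mu)$ and $\varepsilon_n(G,\mu)$, for each $\mu$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:criterion}
Let $(G_q)_{q\ge1}$ be kernels whose dimensions are bounded by a polynomial in $q$. Then the five arrays
$$
E_N(G_q),\qquad \sup_\mu E_N(G_q,\mu),\qquad \varepsilon_N(G_q),\qquad \Delta_N(G_q),\qquad \lambda_N(G_q)
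$$
have the same tractability exponent. This exponent is at least $1/2$, and it does not change when the two variables of the kernels are exchanged.
\end{theorem}

\begin{remark}
For a constant sequence $G_q=G$, Theorem~\ref{thm:criterion} identifies the exponent of a single kernel in a fixed dimension. It also shows that uniform approximation has the same exponent as approximation in $L^p(\mu)$ for the least favorable $\mu$, for every $p\ge1$.
\end{remark}

\begin{remark}
Smoothness is one way to bound $\lambda_n$. If $G$ is uniformly within $\eta$ of a function of rank $n$, then $\lambda_{2n}(G)\le\eta/\sqrt n$. Local approximation of order $r$ on a $q$-dimensional space gives $\eta=O(n^{-r/q})$. Part (b) then yields the rate $\sqrt{\log N}\,N^{-1/2-r/q}$ of \cite[Theorem~4.2]{MM} in the case $R=r$, with no condition on $\tau$.
\end{remark}

\begin{remark}
The factor $\sqrt d$ in (b) is needed. For $G(x,j)=x_j$ on $\{\pm1\}^d\times\{1,\dots,d\}$, the function $d^{-1}\sum_jx_j$ shows that $E_N(G)\ge1/2$ for $N\le d/2$, although $\lambda_n(G)\le n^{-1/2}$.

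Some bound on the coefficients is also needed in Theorem~\ref{thm:criterion}. Let $(f_j)$ be dense in $\cB$, and adjoin $0$ and the functions $2^{-j}f_j$ to the dictionary. This leaves $\cB$ unchanged and raises the dimension by at most a constant, but it makes $\widetilde E_1=0$.
\end{remark}

For activation functions, no bound on the coefficients is required.

\begin{theorem}\label{thm:activation}
Let $\sigma$ be an activation function. If $\sigma$ is a polynomial, then $s(\sigma)=\widetilde s(\sigma)=\infty$. Otherwise,
\begin{equation}\label{eq:twosided}
\frac12+\frac{\theta(\sigma)}2\ \le\ s(\sigma)\ \le\ \widetilde s(\sigma)\ \le\ \min\Big\{1,\ \frac12+\frac43\sin\frac{\pi\theta(\sigma)}2\Big\},
\end{equation}
and $\widetilde s(\sigma)<1$ whenever $\theta(\sigma)<1$. Thus, for a non-polynomial $\sigma$, each of $s(\sigma)$ and $\widetilde s(\sigma)$
\begin{itemize}
\item equals $1/2$ if and only if $\theta(\sigma)=0$;
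\item lies strictly between $1/2$ and $1$ if and only if $0<\theta(\sigma)<1$;
\item equals $1$ if and only if $\theta(\sigma)=1$.
\end{itemize}
Moreover, for $0<\theta<\theta(\sigma)$ there is a constant $C$, depending only on $\sigma$ and $\theta$, such that
\begin{equation}\label{eq:lensrate}
E_N(G_{\sigma,q})\le C\sqrt{q\log(N+1)}\;N^{-(1+\theta)/2},\qquad N,q\ge1.
\end{equation}
\end{theorem}

The proof shows that the upper bounds on $\widetilde s(\sigma)$ remain true if every neuron of the approximating network may use its own continuous activation function.

\section{Examples}\label{sec:examples}

We first find the tractability exponents of the three families studied in \cite{MM}, taking $\XX=\YY$. We then consider sigmoidal networks and networks on the cube.

\subsection{Approximation by ReLU networks}

\begin{theorem}\label{thm:relu}
If an activation function $\sigma$ fails to be real analytic at some point of $(-1,1)$, then $s(\sigma)=\widetilde s(\sigma)=1/2$. This applies to $t_+^\gamma$ for every $\gamma>0$.
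\end{theorem}

So the decay of the gain over $1/2$ in the ReLU$^\gamma$ estimates of \cite{MM} is unavoidable, whatever the size of the coefficients. Smoothing $t_+$ with a compactly supported $C^\infty$ mollifier of small support does not change the exponent.

\subsection{Approximation by zonal and radial basis function networks}

\begin{theorem}\label{thm:zonal}
Let $G_q$ be either $(1-\x\cdot\y)^\gamma$ on $\SS^q$, where $\gamma>0$ is not an integer, or $\exp(-|\x-\y|)$ on the unit ball of $\RR^{q+1}$. Then
$$
E_N(G_q)\le C\sqrt{q\log(N+1)}\;N^{-1}
$$
with $C$ independent of $q$ and $N$, and the tractability exponent of $E_N(G_q)$ is exactly $1$.
\end{theorem}

The exponents given in \cite{MM} for these kernels are $1/2+2\gamma/q$ and $1/2+1/q$. The upper bound above is in essence that of \cite{PT}. The theorem adds that no polynomial factor in $q$ allows a larger exponent.

\subsection{Approximation by sigmoidal networks}

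\begin{theorem}\label{thm:sigmoid}
Let $\sigma_R(t)=1/(1+e^{-Rt})$, $R>0$. If $R\le\pi$, then $s(\sigma_R)=\widetilde s(\sigma_R)=1$. If $R>\pi$, then $\widetilde s(\sigma_R)<1$ and
$$
\frac12+\frac2\pi\arctan\frac\pi R\ \le\ s(\sigma_R)\ \le\ \widetilde s(\sigma_R)\ \le\ \frac12+\frac{8\pi}{3R}.
$$
In contrast, $\operatorname{erf}(Rt)$ has both exponents equal to $1$ for every $R>0$.
\end{theorem}

\subsection{Approximation on the cube}

The Euclidean geometry in Theorem~\ref{thm:activation} matters. With $\ell^1$-bounded inner weights on the cube, analyticity does not help.

\begin{theorem}\label{thm:cube}
Let $\sigma$ be a non-polynomial activation function, and let $G_q(\x,(\w,b))=\sigma(\w\cdot\x+b)$ for $\x\in[-1,1]^q$ and $\|\w\|_1+|b|\le1$. Then the tractability exponent of $E_N(G_q)$ is $1/2$.
\end{theorem}

\section{Preliminaries for the Proofs}\label{sec:prelim}

Section~\ref{sub:weights} prepares the proof of Theorem~\ref{thm:entropy}, and Section~\ref{sub:cited} recalls two known results. Sections~\ref{sub:split} and \ref{sub:continuation} contain the analysis for the two directions of Theorem~\ref{thm:activation}.

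\subsection{Two operations on weights}\label{sub:weights}

Halving the number of neurons costs an error of order $\varepsilon_n$. If a wide network is halved repeatedly, these errors can add up without bound. We avoid this by first replacing a fixed fraction of the \emph{mass} by $2n$ neurons in a single step. The errors then form a geometric series.

Fix $n\ge1$ and $\delta>\varepsilon_n$, and partition $\cB$ into at most $2^n$ \emph{cells} of diameter at most $2\delta$. Let $I$ be a finite set with at least $16n$ elements, and let $g_i\in\cD\cup(-\cD)$ for $i\in I$, with repetitions allowed. For $a\in\RR^I$ write $Ta=\sum a_ig_i$. A \emph{weight} is a vector $a\in[0,\infty)^I$, and its \emph{mass} is $|a|=\sum a_i$.

\begin{lemma}\label{lem:extract}
For every weight $a$ of mass $1$, there are weights $b,c$ such that $b$ has at most $2n$ nonzero entries, $|b|+|c|=1$, $|c|\le3/4$, and $\|T(a-b-c)\|\le\delta$.
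\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_{2n}$ be independent indices with law $a$. The average $\frac1{2n}\sum_lg_{\xi_l}$ lies in $\cB$. Hence there is a cell such that the event $\Omega$ that the average falls in this cell has probability at least $2^{-n}$.

Consider the events $H=\{\xi_l=i_l\text{ for all }l\in J\}$ of positive probability, where $J\subset\{1,\dots,2n\}$, that satisfy
$$
\PP(\Omega\mid H)\ge2^{|J|-n}.
$$
The choice $J=\varnothing$ gives one such event, and every such event has $|J|\le n$. Fix one with $|J|$ maximal, and let $\PP'=\PP(\,\cdot\mid\Omega\cap H)$. For $l\notin J$ and $a_i>0$, maximality gives
\begin{equation}\label{eq:spread}
\PP'(\xi_l=i)=a_i\,\frac{\PP(\Omega\mid H,\ \xi_l=i)}{\PP(\Omega\mid H)}\le a_i\,\frac{2^{|J|+1-n}}{2^{|J|-n}}=2a_i .
\end{equation}
If $a_i=0$, then $\PP'(\xi_l=i)=0$.

Let $\mathbf e_i$ be the coordinate vectors, put $b(\xi)=\frac1{4n}\sum_{l\notin J}\mathbf e_{\xi_l}$, and let $\bar b$ be the mean of $b(\xi)$ under $\PP'$. By \eqref{eq:spread}, $\bar b\le a$ coordinatewise. Also, $|b(\xi)|=|\bar b|=(2n-|J|)/(4n)\ge1/4$.

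Two outcomes $\xi,\xi'\in\Omega\cap H$ agree on $J$, so $T(b(\xi)-b(\xi'))$ is half the difference of two points of one cell. Its norm is therefore at most $\delta$. Fixing $\xi$ and averaging over $\xi'$, we get $\|T(b(\xi)-\bar b)\|\le\delta$. Take $b=b(\xi)$ and $c=a-\bar b$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $a$ be a weight of mass at most $1$ with at most $16n$ nonzero entries. There is a weight $a'$ with at most $14n$ nonzero entries such that $|a'|\le|a|$ and $\|T(a-a')\|\le\delta$.
\end{lemma}

\begin{proof}
Take $16n$ indices that include the support of $a$, and arrange them in pairs $(i_l,j_l)$, $1\le l\le8n$. For $\chi\in\{\pm1\}^{8n}$, the vector $\sum_l\chi_l(a_{i_l}g_{i_l}-a_{j_l}g_{j_l})$ lies in $\cB$. Some cell receives a fraction at least $2^{-n}$ of all sign vectors. By Hoeffding's inequality, the fraction of sign vectors within Hamming distance $2n$ of a given one is at most $e^{-n}<2^{-n}$. So this cell receives two vectors $\chi,\chi'$ that differ in more than $2n$ places.

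Put $\eta=(\chi-\chi')/2$, and define
$$
a'_{i_l}=(1+\eta_l)a_{i_l},\qquad a'_{j_l}=(1-\eta_l)a_{j_l},
$$
with $a'=0$ elsewhere. Then $\|T(a-a')\|\le\delta$, and $a'$ vanishes at one index of every pair with $\eta_l\ne0$. Exchanging $\chi$ and $\chi'$ changes the sign of $|a'|-|a|$, so we may assume that $|a'|\le|a|$.
\end{proof}

\subsection{Partial colorings and sign patterns}\label{sub:cited}

The first result is the partial coloring lemma of Lovett and Meka \cite{LM}. It is stated there with $|\chi_i|$ arbitrarily close to $1$, and the form below follows by compactness.

\begin{proposition}\label{prop:LM}
Let $v_1,\dots,v_J\in\RR^m$ and $t_1,\dots,t_J\ge0$ satisfy $\sum_j\exp(-t_j^2/16)\le m/16$. Then there is $\chi\in[-1,1]^m$ such that $|\chi\cdot v_j|\le t_j\|v_j\|_2$ for all $j$, and $|\chi_i|=1$ for at least $m/2$ indices $i$.
\end{proposition}

The second result is due to Warren \cite{Warren}.

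\begin{proposition}\label{prop:warren}
Let $z_1,\dots,z_D$ be real polynomials of degree at most $k\ge1$ in $p\le D$ variables. At the points where none of them vanishes, their signs form at most $(4ekD/p)^p$ different vectors.
\end{proposition}

\subsection{Splitting a function holomorphic in a lens}\label{sub:split}

For a power series, write $\|\sum c_kt^k\|_W=\sum|c_k|$.

\begin{lemma}\label{lem:split}
Let $\sigma$ be an activation function and $0<\theta<\theta(\sigma)$. There is a constant $C$ such that, for every $U\ge1$, we can write $\sigma=\sigma_1+\sigma_2$ on $[-1,1]$ with
$$
\|\sigma_1\|_W\le CU^{1-\theta},\qquad \|\sigma_2\|_\infty\le CU^{-\theta}.
$$
\end{lemma}

\begin{proof}
After subtracting an affine function, we may assume that $\sigma(\pm1)=0$. Fix $\theta<\theta_1<\theta_2<\theta(\sigma)$. The function $F(\xi)=\sigma(\tanh\xi)$ is bounded and holomorphic for $|\im\xi|<\pi\theta_2/4$. By H\"older continuity, it decays exponentially on the real axis. Apply the two constants theorem in the rectangles $|\re\xi-u|<1$, $0<\pm\im\xi<\pi\theta_2/4$, for $u\in\RR$. This gives $\beta\in(0,1)$ such that
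$$
|F(\xi)|\le Ce^{-4\beta|\re\xi|},\qquad |\im\xi|\le\pi\theta_1/4 .
$$
In this strip $\re\cosh\xi>0$, so $F(\xi)(\cosh\xi)^{2\beta}$ is holomorphic there and decays exponentially. Shifting the line of integration shows that its Fourier transform $h$ satisfies $|h(\omega)|\le Ce^{-\pi\theta_1|\omega|/4}$. Since $(\cosh\xi)^{-2}=1-\tanh^2\xi$, Fourier inversion gives, with the appropriate normalization of $h$,
\begin{equation}\label{eq:superpos}
\sigma(t)=\int_\RR h(\omega)\psi_\omega(t)\,d\omega,\qquad \psi_\omega(z)=(1-z^2)^\beta e^{i\omega\artanh z}.
\end{equation}
We have $|\psi_\omega|\le1$ on $[-1,1]$. In the unit disc $|\im\artanh z|<\pi/4$, and hence
$$
|\psi_\omega'(z)|\le(2+|\omega|)\,e^{\pi|\omega|/4}\,|1-z^2|^{\beta-1}.
$$
The function $(1-z^2)^{\beta-1}$ belongs to the Hardy space $H^1$. Hardy's inequality \cite[Section~3.6]{Duren} states that $\|\psi\|_W\le|\psi(0)|+\pi\|\psi'\|_{H^1}$. Therefore $\|\psi_\omega\|_W\le C(1+|\omega|)e^{\pi|\omega|/4}$.

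Let $\sigma_1$ be the real part of the integral \eqref{eq:superpos} over the set where $e^{\pi|\omega|/4}\le U$, and let $\sigma_2$ be the real part of the remaining integral. The two estimates follow because $\theta_1>\theta$.
\end{proof}

\subsection{Analytic continuation from spherical harmonics}\label{sub:continuation}

We recall some standard facts \cite{DaiXu}. For $m\ge2$, let $w_m$ be the probability measure on $[-1,1]$ proportional to $(1-t^2)^{m/2-1}dt$. Its normalizing factor is of order $\sqrt m$. The spherical harmonics of degree $k$ on $\SS^m$ form a space of dimension $D_{m,k}$, which increases with $k$ and satisfies
\begin{equation}\label{eq:Dmk}
\binom{m+k-2}{k}\le D_{m,k}\le\binom{m+k}{k}.
\end{equation}
Let $P_{m,k}$ be the ultraspherical polynomial of degree $k$ with $P_{m,k}(1)=1$. The polynomials $\sqrt{D_{m,k}}\,P_{m,k}$ form an orthonormal basis of $L^2(w_m)$, and
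\begin{gather}
\sum_{k\ge0}\binom{m+k-2}{k}P_{m,k}(z)u^k=(1-2zu+u^2)^{-(m-1)/2},\label{eq:generating}\\
P_{m,k+1}(z)=(1+\beta_k)zP_{m,k}(z)-\beta_kP_{m,k-1}(z),\qquad \beta_k=\frac k{k+m-1}.\label{eq:recurrence}
\end{gather}
For $\phi\in C[-1,1]$, put $\hat\phi(m,k)=\int\phi P_{m,k}\,dw_m$. If $Y$ is a spherical harmonic of degree $k$ and $\mu^*$ is the uniform probability measure on $\SS^m$, the Funk--Hecke formula states that
\begin{equation}\label{eq:funk}
\int_{\SS^m}\phi(\x\cdot\y)Y(\y)\,d\mu^*(\y)=\hat\phi(m,k)Y(\x).
\end{equation}

In any one dimension, decay of $\hat\phi(m,k)$ like a power of $D_{m,k}$ gives only finite smoothness. We obtain analyticity by letting the dimension grow in proportion to the degree. For an integer $K\ge3$ and $r>0$, put
$$
\Lambda_K=\frac{(K+1)^{K+1}}{K^K},\qquad M_n(K,r)=\max_{k\le n,\ |z|\le r}\sqrt{D_{Kn,k}}\,|P_{Kn,k}(z)|,\qquad \Gamma(K,r)=\limsup_{n\to\infty}M_n(K,r)^{1/n}.
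$$
By \eqref{eq:Dmk} and Stirling's formula, $D_{Kn,n}=\Lambda_K^{n+o(n)}$.

\begin{lemma}\label{lem:growth}
{\rm(a)} If $0<r<3/4$, then $\Gamma(3,r)\le(1-4r/3)^{-3/2}$.

{\rm(b)} If $0<r<1$, then $\Gamma(K,r)<\Lambda_K^{1/2}$ for some $K\ge3$.
\end{lemma}

\begin{proof}
(a) Let $m=3n$, $1\le k\le n$, and $v=k/(m+k)\le1/4$. For $|u|\le\sqrt v$ and $|z|\le r$,
$$
|1-2zu+u^2|\ge1-v-2r\sqrt v\ge(1-v)(1-4r/3).
$$
Put $B=v^{-k}(1-v)^{-m}$. Cauchy's estimate applied to \eqref{eq:generating} gives
$$
\binom{m+k-2}{k}|P_{m,k}(z)|\le B^{1/2}(1-4r/3)^{-m/2}.
$$
We have $B/(m+k+1)\le\binom{m+k}k\le B$. Hence both $\binom{m+k-2}k$ and $D_{m,k}$ agree with $B$ up to a factor polynomial in $n$. This proves (a).

(b) Choose $K$ so large that the positive root $\rho$ of $\rho^2=(1+1/K)r\rho+1/K$ is less than $1$. Note that $\rho\ge r$ and $K\rho^2\ge1$. For $m=Kn$ and $k\le n$ we have $\beta_k\le1/K$. Induction in \eqref{eq:recurrence} then gives $|P_{m,k}(z)|\le\rho^k$ for $|z|\le r$. The sequence $\binom{m+k}k\rho^{2k}$ increases for $k\le n$, since consecutive ratios are at least $K\rho^2$. Therefore
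$$
M_n(K,r)^2\le\binom{m+n}n\rho^{2n}\le(\Lambda_K\rho^2)^n .\qedhere
$$
\end{proof}

The next lemma is Bernstein's telescoping argument, with a weight that varies with the degree.

\begin{lemma}\label{lem:continuation}
Let $s>1/2$ and $\Gamma(K,r)<\Lambda_K^{s-1/2}$. Suppose that $A,b\ge0$, and that $\phi\in C[-1,1]$ satisfies
\begin{equation}\label{eq:decay}
|\hat\phi(m,k)|\le A(m+k)^bD_{m,k}^{-s},\qquad m\ge2,\ k\ge0 .
\end{equation}
Then $\phi$ agrees near $0$ with a holomorphic function on the disc $|z|<r$. This function is bounded by a constant depending only on $A,b,s,K,r$.
\end{lemma}

\begin{proof}
All constants and $o(n)$ terms below depend only on the listed parameters. Let $m=Kn$, and let $p_n$ be the orthogonal projection of $\phi$ in $L^2(w_m)$ on the polynomials of degree at most $n$.

For $1\le j\le n\le k$, \eqref{eq:Dmk} gives $D_{m,k}\ge\binom{m+k-2}j\ge((m+k-2)/j)^j$. Given $0<\eta<2s-1$, choose $j$ with $j\eta>2b+3$. For large $n$ we then have $(m+k)^{2b+2}\le D_{m,k}^\eta$ for all $k\ge n$. Consequently,
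$$
\|\phi-p_n\|_{L^2(w_m)}^2=\sum_{k>n}D_{m,k}\hat\phi(m,k)^2\le A^2D_{m,n}^{1-2s+\eta}\sum_{k>n}(m+k)^{-2}.
$$
Since $\eta$ is arbitrary,
\begin{equation}\label{eq:tail}
\|\phi-p_n\|_{L^2(w_{Kn})}\le\Lambda_K^{-(s-1/2)n+o(n)} .
\end{equation}
We have $w_{Kn}\le Cw_{K(n-1)}$, so $\|p_n-p_{n-1}\|_{L^2(w_{Kn})}$ obeys a bound of the same form. Expanding in the orthonormal basis, we obtain
$$
\max_{|z|\le r}|p_n(z)-p_{n-1}(z)|\le\sqrt{n+1}\,M_n(K,r)\,\Lambda_K^{-(s-1/2)n+o(n)} .
$$
The right side decays geometrically. Each individual $p_n$ is bounded on the disc in terms of $n$ and the listed parameters, by \eqref{eq:decay}. Thus $p_n$ converges uniformly on $|z|\le r$, and the limit has the required bound.

Finally, on $[-t_0,t_0]$ the density of $w_{Kn}$ is at least a constant times $(1-t_0^2)^{Kn/2}$. For small $t_0>0$, \eqref{eq:tail} shows that $p_n\to\phi$ in $L^2([-t_0,t_0])$. So the limit equals $\phi$ on this interval.
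\end{proof}

\begin{lemma}\label{lem:lens}
If $0<\theta<1$ and $r=\sin(\pi\theta/2)$, then $L_\theta$ is contained in the union of the discs $|z-a|<r(1-|a|)$, $-1<a<1$.
\end{lemma}

\begin{proof}
Let $\vartheta=\pi\theta/2$ and $z=u+iv\in L_\theta$. By symmetry we may assume that $u,v\ge0$. Then $2v<(1-|z|^2)\tan\vartheta$, and in particular $v<(1-u)\tan\vartheta$. Put $a=u-v\tan\vartheta$.

If $a\ge0$, the last inequality rearranges to $|z-a|=v/\cos\vartheta<(1-a)\sin\vartheta$. If $a<0$, then $2|z|\cos\vartheta<2v<(1-|z|^2)\tan\vartheta$. This forces $|z|<\sin\vartheta$, so $z$ lies in the disc centered at $0$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:pfmain}

\subsection{Proof of Theorem~\ref{thm:entropy}}

We use the notation of Section~\ref{sub:weights}. For a weight $a$, let $\mathcal E(a)$ be the minimum of $\|T(a-a')\|$ over the weights $a'$ with $|a'|\le|a|$ and at most $14n$ nonzero entries. The function $\mathcal E$ is positively homogeneous, and $\mathcal E^*=\sup_{|a|=1}\mathcal E(a)$ is finite.

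Let $|a|=1$, and take $b,c$ from Lemma~\ref{lem:extract}. There is a weight $c'$ with at most $14n$ nonzero entries such that $|c'|\le|c|$ and $\|T(c-c')\|\le\frac34\mathcal E^*$. The weight $b+c'$ has mass at most $1$ and at most $16n$ nonzero entries. Applying Lemma~\ref{lem:reduce} to it, we get
$$
\mathcal E(a)\le\delta+\tfrac34\mathcal E^*+\delta .
$$
Taking the supremum over $a$ gives $\mathcal E^*\le8\delta$. Every element of the absolutely convex hull of $\cD$ has the form $Ta$ with $|a|\le1$, for a suitable family $(g_i)$. Passing to the closure and letting $\delta\downarrow\varepsilon_n$ proves \eqref{eq:entropy}.

For \eqref{eq:count}, consider an $N$-term sum with $\sum|a_k|\le1$. Move each $g_k$ to the $\delta$-net of $\cD$. Move the coefficient vector to a $\delta$-net of the unit ball of $\ell^1_N$, which can be chosen with at most $(3/\delta)^N$ elements. The sum changes by at most $2\delta$, and there are at most $(3/\delta)^{(d+1)N}\le2^n$ possible results. \qed

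\subsection{Proof of Theorem~\ref{thm:spectral}}

(a) Let $B$ be the matrix \eqref{eq:matrix}, and let $s_n$ be its $n$-th singular value. By the Cauchy--Binet formula, the sum of the squares of the $n\times n$ minors of $B$ is the $n$-th elementary symmetric function of its squared singular values. Hence
$$
s_n^{2n}\le(n\Delta_n(G))^{2n}\sum_{|I|=n}\prod_{i\in I}\mu_i\sum_{|J|=n}\prod_{j\in J}\nu_j\le\frac{(n\Delta_n(G))^{2n}}{(n!)^2}\le(e\Delta_n(G))^{2n}.
$$

Next, let $H=(G(x_i,y_j))_{i,j=1}^n$ be nonsingular, and let $\mu$ be uniform on $x_1,\dots,x_n$. Identify $L^1(\mu)$ with $\RR^n$, and let $B_1^n$ be the unit ball of $\ell^1_n$. Then $\cB\supset HB_1^n$, and a ball of radius $\delta$ in $L^1(\mu)$ is a translate of $n\delta B_1^n$. Comparing volumes gives $|\det H|\le2^n(n\delta)^n$ for every $\delta>\varepsilon_n(G,\mu)$. This proves the second inequality. The third holds because the uniform norm dominates the norm of $L^1(\mu)$.

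\medskip
(b) Let $f=\sum_{i=1}^Ma_iG(\circ,y_i)$, with distinct $y_i$, $\sum|a_i|\le1$ and $M\ge128$. We show how to remove a tenth of the neurons. Put $m=\lfloor M/2\rfloor$, $k=\lfloor m/64\rfloor$ and $\delta=M^{-s}$. Order the terms so that $|a_i|$ increases. Then $|a_i|\le1/m$ for $i\le m$. Choose $\XX'\subset\XX$ with at most $(2/\delta)^d$ points such that the functions $G(x,\circ)$, $x\in\XX'$, form a $\delta$-net. Let
$$
r_x=(a_iG(x,y_i))_{i=1}^m\in\RR^m,\qquad x\in\XX'.
$$

\emph{Step 1. A subspace close to all the $r_x$.}
Let $\mu$ be a probability vector on $\XX'$. The matrix with rows $\sqrt{\mu_x}\,r_x$ is a matrix of the form \eqref{eq:matrix}, with $\nu_i=1/m$, multiplied by a diagonal matrix of norm at most $m^{-1/2}$. So the $j$-th eigenvalue of $\Sigma_\mu=\sum_x\mu_xr_xr_x^{\mathsf T}$ is at most $\lambda_j(G)^2/m$. The projection $\Pi$ on its top $k$ eigenvectors therefore satisfies
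$$
\tr\big((\mathrm{Id}-\Pi)\Sigma_\mu\big)\le\lambda_{k+1}(G)^2 .
$$
The left side is affine in $\Pi$ and in $\mu$. By the minimax theorem, there is a single symmetric matrix $\Pi$ with $0\preceq\Pi\preceq\mathrm{Id}$ and $\tr\Pi\le k$ such that $r_x^{\mathsf T}(\mathrm{Id}-\Pi)r_x\le\lambda_{k+1}(G)^2$ for all $x\in\XX'$.

Let $V$ be spanned by the eigenvectors of $\Pi$ with eigenvalue greater than $1/2$. Then $\dim V\le2k$, and the component $r_x^\perp$ of $r_x$ orthogonal to $V$ satisfies $\|r_x^\perp\|_2\le\sqrt2\,\lambda_{k+1}(G)$.

\emph{Step 2. Partial coloring.}
We apply Proposition~\ref{prop:LM}. Use $t_j=0$ for a basis of $V$ and for the vector $(|a_i|)_{i\le m}$, and use $t_j=4\sqrt{d\log(2/\delta)}$ for the vectors $r_x^\perp$. The hypothesis holds because $2k+2\le m/16$. Changing the sign of $\chi$ if necessary, we may assume that at least $m/4$ of its coordinates equal $-1$.

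Replace $a_i$ by $(1+\chi_i)a_i$ for $i\le m$. This preserves $\sum|a_i|$ and leaves at most $M-m/4\le0.9M$ neurons. Since $k+1\ge M/130$, the network changes uniformly on $\XX$ by at most
$$
4\sqrt{2d\log(2/\delta)}\,\lambda_{k+1}(G)+\delta\le c_sA\sqrt{d\log M}\;M^{-s}.
$$

\emph{Step 3. Iteration.}
If $N\ge128$, repeat this reduction until at most $N$ neurons remain. The widths at which it is applied exceed $N$, and each is at most $0.9$ times the previous one. The errors therefore add up to at most $c_sA\sqrt{d\log N}\,N^{-s}$. Finite networks with $\sum|a_i|\le1$ are dense in $\cB$, so (b) follows. For $N<128$, use $E_N(G)\le1$.

\medskip
(c) Put $\delta=n^{-s}$, $L=(d+1)\log_2(3/\delta)$ and $N=\lfloor n/L\rfloor$. If $N\ge1$, then \eqref{eq:count} gives $\varepsilon_n\le A(2L/n)^s+2n^{-s}$. If $N=0$, then $\varepsilon_n\le1\le(L/n)^s$. This argument applies both in $C(\XX)$ and in $L^1(\mu)$. \qed

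\subsection{Proof of Theorem~\ref{thm:criterion}}

Factors that are polynomial in $q$ and $\log(N+1)$ do not affect a tractability exponent. Denote the five exponents, in the order listed, by $s_E,s_1,s_\varepsilon,s_\Delta,s_\lambda$. Clearly $s_E\le s_1$. Parts (c) and (a) of Theorem~\ref{thm:spectral} give $s_1\le s_\Delta$ and $s_E\le s_\varepsilon\le s_\Delta\le s_\lambda$. Part (b) gives $s_\lambda\le s_E$. So all five are equal. The last assertions hold because $\lambda_n\le n^{-1/2}$ and because $\Delta_n$ is invariant under transposition. \qed

\subsection{Proof of Theorem~\ref{thm:activation}}

\emph{Step 1. Rates of approximation.}
If $\sigma$ is a polynomial of degree $k$, then the matrices \eqref{eq:matrix} have rank at most $(q+2)^k$. So $\lambda_n(G_{\sigma,q})\le(q+2)^{ks}n^{-s}$ for every $s$, and $s(\sigma)=\infty$. For every $\sigma$, Theorem~\ref{thm:criterion} gives $s(\sigma)\ge1/2$.

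Now let $0<\theta<\theta(\sigma)$. For a kernel $\langle u(x),v(y)\rangle$, where $u(x)$ and $v(y)$ are unit vectors in a Hilbert space, the matrix \eqref{eq:matrix} is a product of two matrices of Frobenius norm $1$. Its trace norm is therefore at most $1$. This applies to $(\x\cdot\y)^k=\langle\x^{\otimes k},\y^{\otimes k}\rangle$.

Split $\sigma$ by Lemma~\ref{lem:split} with $U=\sqrt n$. The matrix for $\sigma_1$ has trace norm at most $\|\sigma_1\|_W$, and the matrix for $\sigma_2$ has Frobenius norm at most $\|\sigma_2\|_\infty$. By Weyl's inequality,
$$
\lambda_{2n-1}(G_{\sigma,q})\le\frac{\|\sigma_1\|_W}n+\frac{\|\sigma_2\|_\infty}{\sqrt n}\le Cn^{-(1+\theta)/2},
$$
with $C$ independent of $q$. Theorem~\ref{thm:spectral}(b) now gives \eqref{eq:lensrate}, and with it the first inequality in \eqref{eq:twosided}.

\medskip
\emph{Step 2. Approximation forces decay of the coefficients.}
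For $-1<a<1$, put $\phi_a(t)=\sigma(a+(1-|a|)t)$. We claim that, for $m\ge2$, $k\ge0$ and $N\ge1$,
\begin{equation}\label{eq:lower}
|\hat\phi_a(m,k)|\le2\widetilde E_N(G_{\sigma,m+1})\qquad\text{if}\quad D_{m,k}\ge100(k+1)(m+2)N .
\end{equation}
Write $D=D_{m,k}$. Let $Y_1,\dots,Y_D$ be an orthonormal basis of the harmonics of degree $k$, regarded as homogeneous polynomials on $\RR^{m+1}$. Consider
$$
z_l=\sum_{j=1}^Nb_jY_l(\y_j),\qquad 1\le l\le D .
$$
These are nonzero polynomials of degree $k+1$ in the $p=(m+2)N$ variables $b_j\in\RR$, $\y_j\in\RR^{m+1}$. Put $u=D/p\ge100(k+1)$. By Proposition~\ref{prop:warren}, the number of their sign vectors is at most
$$
(4e(k+1)u)^{D/u}\le u^{2D/u}<e^{D/8}.
$$
By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains a fraction at most $e^{-D/8}$ of $\{\pm1\}^D$. Hence some $\chi\in\{\pm1\}^D$ differs from each of these sign vectors in more than $D/4$ places. It follows that
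\begin{equation}\label{eq:far}
\sum_{l=1}^D\big(D^{-1/2}\chi_l-z_l\big)^2\ge\frac14
\end{equation}
wherever no $z_l$ vanishes. By continuity, \eqref{eq:far} holds for all $b_j$ and $\y_j$.

Embed $\SS^m$ in $\SS^{m+1}$ in two ways:
$$
\iota(\x)=\big(\sqrt{|a|},\sqrt{1-|a|}\,\x\big),\qquad \iota'(\y)=\big(\operatorname{sgn}(a)\sqrt{|a|},\sqrt{1-|a|}\,\y\big).
$$
Then $\sigma(\iota(\x)\cdot\iota'(\y))=\phi_a(\x\cdot\y)$. Let $Y=D^{-1/2}\sum\chi_lY_l$, and let $\tau$ be the image of $Y\,d\mu^*$ under $\iota'$. We have $|\tau|_{TV}\le\|Y\|_{L^2(\mu^*)}=1$, and \eqref{eq:funk} gives $f_\tau\circ\iota=\hat\phi_a(m,k)Y$.

Let $P\in\mathcal V_N(G_{\sigma,m+1})$. Then $P(\iota(\x))=\sum_{j=1}^N\psi_j(\x\cdot\y_j)$ for some continuous functions $\psi_j$ and points $\y_j\in\SS^m$. By \eqref{eq:funk}, the coefficient of $Y_l$ in $P\circ\iota$ is $\sum_j\hat\psi_j(m,k)Y_l(\y_j)$. We may assume that $\hat\phi_a(m,k)\ne0$. Bessel's inequality and \eqref{eq:far}, with $b_j=\hat\psi_j(m,k)/\hat\phi_a(m,k)$, give
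$$
\|f_\tau-P\|_\infty\ge\|(f_\tau-P)\circ\iota\|_{L^2(\mu^*)}\ge\tfrac12|\hat\phi_a(m,k)| .
$$
This proves \eqref{eq:lower}.

Now let $1/2<s<\widetilde s(\sigma)$, so that $\widetilde E_N(G_{\sigma,q})\le Cq^\kappa N^{-s}$ for all $N,q$. Use the largest $N$ allowed in \eqref{eq:lower}. If no $N\ge1$ is allowed, use $|\hat\phi_a(m,k)|\le\|\sigma\|_\infty$. We conclude that every $\phi_a$ satisfies \eqref{eq:decay}, with $b=\kappa+2s$ and with $A$ independent of $a$.

\medskip
\emph{Step 3. Continuation to a lens.}
Let $s$ be as in Step 2. Suppose that $0<r<1$ and
\begin{equation}\label{eq:condition}
\Gamma(K,r)<\Lambda_K^{s-1/2}\qquad\text{for some }K\ge3 .
\end{equation}
Apply Lemma~\ref{lem:continuation} to each $\phi_a$. Near each $a\in(-1,1)$, the function $\sigma$ agrees with a holomorphic function on the disc $|z-a|<r(1-|a|)$, and these functions have a common bound. In particular, $\sigma$ is real analytic on $(-1,1)$. So each of these functions equals $\sigma$ on the whole real diameter of its disc.

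If two of the discs meet, their intersection is connected and contains a real interval. The functions therefore combine into one bounded holomorphic function on the union of the discs. By Lemma~\ref{lem:lens},
\begin{equation}\label{eq:aperturebound}
\sin\big(\pi\theta(\sigma)/2\big)\ge r .
\end{equation}

We use this in two ways. First, suppose in addition that $s\le1$, and put $\eta=s-1/2$ and $r=3\eta/4$. Since $1-\eta\ge4^{-\eta}$ on $[0,1/2]$, Lemma~\ref{lem:growth}(a) gives
$$
\Gamma(3,r)\le(1-\eta)^{-3/2}\le8^\eta<(256/27)^\eta=\Lambda_3^\eta .
$$
So \eqref{eq:aperturebound} holds, and we obtain
\begin{equation}\label{eq:small}
\min\{\widetilde s(\sigma),1\}\le\frac12+\frac43\sin\frac{\pi\theta(\sigma)}2 .
\end{equation}
This inequality is trivial if $\widetilde s(\sigma)=1/2$.

Second, suppose that $\widetilde s(\sigma)\ge1$, and let $0<r<1$. By Lemma~\ref{lem:growth}(b), condition \eqref{eq:condition} holds for all $s<1$ close enough to $1$. Thus \eqref{eq:aperturebound} holds for every $r<1$, and $\theta(\sigma)=1$.

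\medskip
\emph{Step 4. Exponents greater than $1$.}
Suppose that $1<s<\widetilde s(\sigma)$. By Step 3, $\sigma$ is real analytic on $(-1,1)$. Let $\alpha_k$ be its Taylor coefficients at $0$. For fixed $k$ we have $\sigma(t)=\sum_{j\le k}\alpha_jt^j+O(|t|^{k+1})$ on $[-1,1]$.

Let $m\to\infty$. Then $D_{m,k}\sim m^k/k!$ and $\int t^{2k+2}dw_m=O(m^{-k-1})$. By \eqref{eq:recurrence}, the leading coefficient $\ell_{m,k}$ of $P_{m,k}$ tends to $1$. Orthogonality and the Cauchy--Schwarz inequality give
$$
D_{m,k}\,\hat\sigma(m,k)=\alpha_k/\ell_{m,k}+O(m^{-1/2})\longrightarrow\alpha_k .
$$
On the other hand, \eqref{eq:decay} for $\phi_0=\sigma$ shows that the left side is $O(m^{b-k(s-1)})$. Hence $\alpha_k=0$ for all $k>b/(s-1)$. So $\sigma$ is a polynomial near $0$, and therefore on $[-1,1]$.

Thus $\widetilde s(\sigma)\le1$ for every non-polynomial $\sigma$. Together with \eqref{eq:small} and the second conclusion of Step 3, this completes the proof. \qed

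\section{Proof of theorems in Section~\ref{sec:examples}}\label{sec:pfexamples}

\subsection{Proof of Theorem~\ref{thm:relu}}
Every lens contains $(-1,1)$, so $\theta(\sigma)=0$. Apply Theorem~\ref{thm:activation}. \qed

\subsection{Proof of Theorem~\ref{thm:zonal}}
The Taylor coefficients of $(1-t)^\gamma$ are absolutely summable. The kernel $\exp(-|\x-\y|)$ is positive definite and equals $1$ on the diagonal, so it is an inner product of unit vectors. In both cases, the trace norm bound in Step 1 of the proof of Theorem~\ref{thm:activation} gives $\lambda_n(G_q)\le C/n$. Both kernels have dimension $O(q)$, and Theorem~\ref{thm:spectral}(b) gives the stated rate.

On $\SS^q\times\SS^q$, the two kernels come from the non-polynomial activation functions $(1-t)^\gamma$ and $\exp(-\sqrt{2-2t})$. By Theorem~\ref{thm:activation}, their exponents there are at most $1$. Passing from the sphere to the ball cannot decrease $\Delta_n$. By Theorem~\ref{thm:criterion}, it cannot increase the exponent. \qed

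\subsection{Proof of Theorem~\ref{thm:sigmoid}}
The function $\sigma_R$ is meromorphic, with poles at the odd multiples of $i\pi/R$. The lens $L_\theta$ meets the imaginary axis in the segment $|z|<\tan(\pi\theta/4)$. Hence
$$
\theta(\sigma_R)=\min\Big\{1,\ \frac4\pi\arctan\frac\pi R\Big\},
$$
and $\sin(\pi\theta(\sigma_R)/2)\le2\pi/R$. The function $\operatorname{erf}(Rt)$ is entire, so its aperture is $1$. All assertions now follow from Theorem~\ref{thm:activation}. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}
The kernels have dimension $O(q)$, so Theorem~\ref{thm:criterion} applies. Fix $k\ge1$. A continuous function on an interval whose differences of order $k$ all vanish is a polynomial. So there are $b,h$ with $|b|+k|h|\le1$ such that
$$
c=2^{-k}\sum_{\x\in\{\pm1\}^k}x_1\cdots x_k\,\sigma\Big(b+h\sum_{i=1}^kx_i\Big)\ne0 .
$$
For $q\ge k$, let $\mu$ be uniform on $\{\pm1\}^q$. Let $\nu$ be uniform on the $n=\binom qk$ parameters $(h\mathbf 1_S,b)$ with $|S|=k$. The Walsh component of degree $k$ of the neuron indexed by $S$ is $c\prod_{i\in S}x_i$. Thus the matrix \eqref{eq:matrix}, followed by an orthogonal projection, is $c/\sqrt n$ times an isometry. Hence $\lambda_n(G_q)\ge|c|n^{-1/2}$.

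Letting $q\to\infty$, we see that a bound $\lambda_n(G_q)\le Cq^\kappa n^{-s}$ forces $k(s-1/2)\le\kappa$. Since $k$ is arbitrary, $s\le1/2$. \qed

\end{document}
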